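\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\W{\mathbb{W}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cQ{\mathcal{Q}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\Jm{\mathcal{J}_{\min}}
\def\Tm{\Theta_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title[A second-order variational formula]{A second-order variational formula for inference from dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

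\begin{document}

\begin{abstract}
McGoff and Nobel showed that when trajectories of a topological dynamical system are fitted to an ergodic process, the least average loss tends to the minimum expected loss over joinings. We describe the fluctuations, of order $n^{-1/2}$. The reference system is arbitrary, and the data may be any ergodic signal together with noise that enters the loss smoothly through Gaussian innovations. We attach an influence function to each joining, and so obtain a Gaussian process indexed by the optimal joinings. The centered and rescaled risk is tight. If the process is continuous, each limit is the minimum of the process plus an independent penalty, and the fitted joining converges in law to a minimizer. Without continuity the same holds for each finite-dimensional projection of the process. We also obtain sharp variational bounds on the variance, two central limit theorems, and, when there is no signal, a necessary and sufficient condition for the formula to hold with no penalty.
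\end{abstract}

\maketitle

\section{Introduction}

Fitting a trajectory of a known dynamical system to an observed sequence is a form of empirical risk minimization in which both data and model can carry dependence over arbitrarily long times. McGoff and Nobel \cite{MN} found the first-order behavior of this procedure. The least average loss converges to the minimum of the expected loss over the joinings of the two systems, and the fitted parameter approaches the set of parameters that carry an optimal joining. They named rates and distributional limits as the next step, and expected these to need much stronger hypotheses and a separate analysis for each problem.

This paper takes that step with no new hypothesis on the reference system. We assume nothing about its entropy, its mixing properties, or the uniqueness of the optimal joining. The signal in the data is also an arbitrary ergodic process. What we add is a condition on the way noise enters the loss.

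There are three contributions. The first, and the main one, is a variational formula for the limit laws of the risk and of the parameter estimate. At the scale $n^{-1/2}$ the optimal joinings compete again, now through a Gaussian process and a penalty independent of that process. The second is a pair of sharp bounds on the asymptotic variance, expressed through the optimal joinings. They coincide, and give a central limit theorem, when the optimal trajectory is a function of the data. The third concerns the bias. Every optimal joining gives a one-sided linear expansion of the risk, and it follows that the bias is at least the Gaussian width of the set of optimal joinings. Equality holds exactly when the formula is valid without a penalty.

The general formula has limitations. It holds along subsequences, it cannot always be centered at the first-order limit, and it needs smoothness in the noise. Proposition \ref{prop:sharp} shows that none of the three can be removed.

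Sections \ref{sec:tracking} and \ref{sec:translation} state the results for the two stages of the procedure, and Section \ref{sec:examples} applies them.

\section{The tracking stage at second order}\label{sec:tracking}

The \emph{reference system} is a continuous map $S$ of a non-empty compact metric space $\cX$. The \emph{signal} is a Borel automorphism $R$ of a Polish space $\cZ$ with an ergodic invariant probability measure $\rho$. Invertibility can always be arranged by passing to the natural extension. When $\cZ$ is a point we say that there is no signal. Let $\gamma$ be the standard Gaussian measure on $\R^d$ and $\tau$ the left shift. The \emph{observed system} is the ergodic system
\[
\cY=\cZ\times(\R^d)^{\Z},\qquad T=R\times\tau,\qquad \nu=\rho\otimes\gamma^{\Z},
\]
with points $y=(z,w)$. The symbols $\E$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\nu$ and $L^2(\nu)$.

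The loss $\ell:\cX\times\cY\to\R$ is Borel, lower semicontinuous in $x$, and bounded in absolute value by an integrable function of $y$. Put
\[
\ell_n(x,y)=\sum_{k=0}^{n-1}\ell(S^kx,T^ky),\qquad G_n(y)=\min_{x\in\cX}\ell_n(x,y).
\]
Let $\cJ$ be the set of joinings, that is, of $(S\times T)$-invariant probability measures with $\cY$-marginal $\nu$. The first-order result \cite[Theorems 2.3 and 2.5]{MN} is that
\begin{equation}\label{eq:first}
\frac{G_n}{n}\longrightarrow L:=\min_{\lambda\in\cJ}\int\ell\,d\lambda\quad\text{almost surely},
\end{equation}
and that the set $\Jm$ of minimizing joinings is compact and convex.

To state our hypothesis, write $\nabla_k$ for the gradient in $w_k$ and $y+u$ for $(z,w+u)$. Let $B_r$ be the set of finitely supported sequences $u$ with $|u|^2=\sum_k|u_k|^2\le r^2$, in the topology of coordinatewise convergence.

\medskip
\noindent\textbf{Condition (S).} The loss does not depend on $w_k$ for $k>0$. For all $j\ge0$, $r\ge0$ and $y$, the gradient $\nabla_{-j}\ell(x,y+u)$ exists and is continuous in $(x,u)\in\cX\times B_r$. Moreover,
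\[
\sum_{j\ge0}\|d_{j,r}\|<\infty,\qquad\text{where } d_{j,r}(y)=\sup_{x\in\cX,\,u\in B_r}|\nabla_{-j}\ell(x,y+u)|.
\]
\emph{These assumptions are in force throughout, except in Proposition \ref{prop:sharp}(b).}

\begin{example}\label{ex:linear}
Let $\varepsilon=\sum_{j\ge0}A_jw_{-j}$, with matrices $A_j$ of summable norm, and let $\ell(x,y)=\ell_0(x,z,\varepsilon)$. Set $\ell=0$ where the series diverges. Then (S) holds if $\nabla_\varepsilon\ell_0$ is continuous in $(x,\varepsilon)$ and bounded by $\chi(z)(1+|\varepsilon|)^M$ for some $M$ and some $\chi\in L^2(\rho)$. This covers least squares fitting of any square integrable ergodic signal observed in Gaussian ARMA noise.
\end{example}

The total effect of $w_0$ on the loss of a fixed trajectory is the \emph{score}
\[
s(x,y)=\sum_{j\ge0}(\nabla_{-j}\ell)(S^jx,T^jy).
\]
Let $s_r^*=\sum_jd_{j,r}\circ T^j\in L^2(\nu)$. Then $|s|\le s_0^*$, and we set $s=0$ where $s_0^*=\infty$. For $\lambda\in\cJ$ let $\psi_\lambda(y)=\E_\lambda[s\mid y]$.

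Let $\cF_k$ be the $\sigma$-field generated by $z$ and $(w_i)_{i\le k}$. Let $\cH$ be the space of $\cF_0$-measurable $g\in L^2(\nu)$ with $\E[g\mid\cF_{-1}]=0$, and let $\cH^1$ consist of those with a weak gradient $\nabla_0g\in L^2(\nu)$. The Gaussian Poincar\'e inequality gives $\|g\|\le\|\nabla_0g\|$ on $\cH^1$, so $\nabla_0\cH^1$ is closed.

\begin{defn}
The \emph{influence function} $g_\lambda$ of a joining $\lambda$ is the unique minimizer over $g\in\cH^1$ of $\int|s-\nabla_0g|^2\,d\lambda$.
\end{defn}

For $d=1$, $g_\lambda$ is the centered antiderivative in $w_0$ of $\E_\lambda[s\mid\cF_0]$. For $g\in\cH$ define
\[
\W_n(g)=\frac1{\sqrt n}\sum_{k=0}^{n-1}g\circ T^k .
\]
The summands are stationary ergodic martingale differences. Hence $\|\W_n(g)\|=\|g\|$, and by \cite{Bil} the finite-dimensional distributions of $\W_n$ converge to those of the centered Gaussian process $\W$ on $\cH$ with covariance $\langle g,g'\rangle$. Convergence of $\W_n$ is always meant in this sense. Our principal result is the following. It is proved in Section \ref{sec:formula}.

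\begin{thm}[Second-order variational formula]\label{thm:main}
Let $\kappa_n$ be measurable functions of $z$ such that $X_n=(G_n-\kappa_n)/\sqrt n$ is tight; $\kappa_n=\E[G_n\mid z]$ is always such a choice. Every subsequence has a further subsequence along which
\[
(X_n,\W_n)\Longrightarrow\Bigl(\min_{\lambda\in\Jm}a(\lambda),\ \W\Bigr),
\]
where $a:\Jm\to(-\infty,\infty]$ is a random lower semicontinuous function with the following properties.
\begin{enumerate}
\item[(a)] Let $H\subset\cH$ be a finite-dimensional subspace, with orthogonal projection $\pi_H$. Then the random function $c_H(\lambda)=a(\lambda)-\W(\pi_Hg_\lambda)$ is independent of $(\W(g))_{g\in H}$.
\item[(b)] If $\lambda\mapsto\W(g_\lambda)$ has a continuous version on $\Jm$, then $c(\lambda)=a(\lambda)-\W(g_\lambda)$ is independent of the whole process $\W$. Thus
\begin{equation}\label{eq:main}
\frac{G_n-\kappa_n}{\sqrt n}\Longrightarrow\min_{\lambda\in\Jm}\bigl\{\W(g_\lambda)+c(\lambda)\bigr\},\qquad c\text{ independent of }\W .
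\end{equation}
\end{enumerate}
\end{thm}

\begin{rmk}
Part (b) applies whenever the influence functions of the optimal joinings span a finite-dimensional space. In particular, if the optimal joining $\lambda$ is unique, then every limit law is the convolution of $N(0,\|g_\lambda\|^2)$ with another law.
\end{rmk}

The optimal joinings also control the size of the fluctuations. Put $F_n=(G_n-\E[G_n\mid z])/\sqrt n$ and
\[
\sigma_-^2=\inf_{\lambda\in\Jm}\|g_\lambda\|^2,\qquad
\sigma_+^2=\sup_{\lambda\in\Jm}\Bigl\{\|g_\lambda\|^2+\int|s-\psi_\lambda|^2\,d\lambda\Bigr\}<\infty .
\]

\begin{thm}[Variance and asymptotic normality]\label{thm:var}
We have
\begin{equation}\label{eq:var}
\sigma_-^2\le\liminf_n\E F_n^2\le\limsup_n\E F_n^2\le\sigma_+^2 .
\end{equation}
Suppose that under each optimal joining the score is almost surely a function of $y$. Then all optimal joinings have the same influence function $g$, and $\|F_n-\W_n(g)\|\to0$. In particular $F_n\Rightarrow N(0,\|g\|^2)$.
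\end{thm}

To return to the constant $L$ of \eqref{eq:first}, define the normalized bias
\[
b_n=\sqrt n\,\bigl(L-\E G_n/n\bigr)\ge0 ,
\]
and let $m_\lambda(z)=\E_\lambda[\ell\mid z]$. Let
\[
\omega=-\E\inf_{\lambda\in\Jm}\W(g_\lambda)\in[0,\infty]
\]
be the Gaussian width of the optimal joinings. Here the infimum is taken over a countable dense set of their influence functions.

\begin{thm}[Centering at the variational limit]\label{thm:bias}
For every $\lambda\in\Jm$,
\begin{equation}\label{eq:onesided}
\E\Bigl(G_n-\sum_{k=0}^{n-1}(m_\lambda+g_\lambda)\circ T^k\Bigr)^+=o(\sqrt n).
\end{equation}
If there is no signal, then $\liminf_nb_n\ge\omega$, and the following hold.
\begin{enumerate}
\item[(a)] If $\omega=\infty$, then $\sqrt n\,(G_n/n-L)\to-\infty$ in probability.
\item[(b)] If $\omega<\infty$, then
\[
\sqrt n\,\Bigl(\frac{G_n}n-L\Bigr)\Longrightarrow\inf_{\lambda\in\Jm}\W(g_\lambda)\quad\text{if and only if}\quad b_n\to\omega .
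\]
\item[(c)] If $b_n\to0$, then all optimal joinings have the same influence function $g$, and $\sqrt n\,(G_n/n-L)-\W_n(g)\to0$ in $L^1$.
\end{enumerate}
\end{thm}

The next result, proved in Appendix \ref{sec:sharp}, shows that the optimal joinings determine neither the penalty nor the bias.

\begin{prop}[Sharpness]\label{prop:sharp}
Suppose there is no signal.
\begin{enumerate}
\item[(a)] Let $K\subset\R^d$ be non-empty and compact, and let $\eta_n\downarrow0$. There is a single reference system, with a loss satisfying (S), such that $L-\E G_n/n\ge\eta_n$ and, for each $c\in C(K)$, along some subsequence and for some constants $\kappa_n$,
\[
(G_n-\kappa_n)/\sqrt n\Longrightarrow\min_{\theta\in K}\{\W(\theta\cdot w_0)+c(\theta)\}.
\]
If $K\subset[0,\infty)$ is an interval, then $K=[\sigma_-,\sigma_+]$ and both outer inequalities in \eqref{eq:var} are equalities.
\item[(b)] Let $d=1$ and $g=\operatorname{sgn}w_0$. There are a reference system and a continuous loss $\ell_0(x,g)$ for which $((G_n-\kappa_n)/\sqrt n,\W_n)$ converges to $(|\W(g)|/2,\W)$ along a subsequence, for some constants $\kappa_n$. The conclusion of Theorem \ref{thm:main} then fails for every choice of functions $g_\lambda$.
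\end{enumerate}
\end{prop}

\section{Translation}\label{sec:translation}

Let $\Theta$ be a compact metric space and $\varphi:\cX\to\Theta$ a continuous map with $\varphi\circ S=\varphi$. Let $\cJ_\theta$ be the set of joinings in $\Jm$ carried by $\varphi^{-1}\{\theta\}\times\cY$, and let $\Tm=\{\theta:\cJ_\theta\ne\emptyset\}$. By \cite[Theorem 3.2]{MN}, estimates whose excess loss is $o(n)$ approach $\Tm$, and any point of $\Tm$ can be their limit. We now show how more accurate minimizers choose within $\Tm$.

Let $\hat x_n$ be measurable, with $(\ell_n(\hat x_n,y)-G_n(y))/\sqrt n\to0$ in probability. Put $\hat\theta_n=\varphi(\hat x_n)$ and $\hat\lambda_n=\Lambda_n(\hat x_n,y)$, where
\[
\Lambda_n(x,y)=\frac1n\sum_{k=0}^{n-1}\delta_{(S^kx,T^ky)} .
\]

\begin{thm}[Limit laws of the estimates]\label{thm:est}
The subsequence in Theorem \ref{thm:main} can be chosen so that $(\hat\lambda_n,\hat\theta_n)$ converges in law, jointly with $(X_n,\W_n)$, to a pair $(\hat\lambda,\hat\theta)$. Almost surely $\hat\lambda$ belongs to $\cJ_{\hat\theta}$ and minimizes $a$, and all minimizers of $a$ have the same influence function.

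In case (b) of that theorem, suppose that the joinings in each $\cJ_\theta$ share an influence function $g_\theta$, and that $\theta\mapsto g_\theta$ is injective on $\Tm$. Then
\[
\hat\theta=\argmin_{\theta\in\Tm}\Bigl\{\W(g_\theta)+\min_{\cJ_\theta}c\Bigr\},
\]
and this minimizer is almost surely unique.
\end{thm}

\section{Examples}\label{sec:examples}

\subsection{Identity maps and rotations}
Suppose $S$ is the identity on $\cX=\Theta$ and $\ell=\ell(\theta,w_0)$, as in maximum likelihood with independent data. Then $g_\theta=\ell(\theta,w_0)-L$ for $\theta\in\Tm$, and the limit in Theorem \ref{thm:bias}(b) is the classical one of Shapiro \cite{Sha}.

Next let $S$ be the rotation of $\R/\Z$ by an irrational $\alpha$, with no signal and $\ell=w_0\cos2\pi x$. The product measure is the only joining, and its influence function is zero. On the other hand $G_n=-|\sum_{k<n}w_ke^{2\pi ik\alpha}|$, so $-G_n/\sqrt n$ has a Rayleigh limit. The penalty in \eqref{eq:main} can therefore be random, and uniqueness of the optimal joining does not imply asymptotic normality.

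\subsection{Least squares under convex constraints}
Let $S$ be the shift on a closed, convex, shift-invariant set $\cX\subset[0,1]^{\N}$. Let $\ell=(x_0-V(z)-\varepsilon)^2$, with $V\in L^2(\rho)$ and $\varepsilon$ as in Example \ref{ex:linear}. For a joining $\lambda$, the map $\bar x(y)=\E_\lambda[x\mid y]$ takes values in $\cX$ and satisfies $S\bar x=\bar x\circ T$. Its graph carries a joining whose loss is smaller than that of $\lambda$ by $\int(x_0-\bar x_0)^2d\lambda$. So $x=\bar x(y)$ under every optimal joining, and the central limit theorem of Theorem \ref{thm:var} applies, whatever the range of the constraints.

\subsection{Families of chaotic systems}
Let $\Theta\subset\R^p$ be compact, and let $\Sigma$ be a mixing one-sided shift of finite type with its usual metric. Let $S$ act on $\cX=\Theta\times\Sigma$ by the shift in the second coordinate, and let $\varphi$ be the projection to $\Theta$. Write $G_n^\theta$ and $L_\theta$ for the quantities $G_n$ and $L$ of the subsystem $\{\theta\}\times\Sigma$.

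\begin{prop}\label{prop:chaos}
Suppose there is no signal, $\ell=\ell(x,w_0)$, and for some $\beta\in(0,1]$ and $\chi\in L^2(\gamma)$,
\[
|\ell(x,w_0)|\le\chi(w_0),\qquad|\ell(x,w_0)-\ell(x',w_0)|\le\chi(w_0)\dist(x,x')^\beta .
\]
Then the optimal joinings of $\{\theta\}\times\Sigma$ share an influence function $g_\theta$, and along the full sequence
\[
\sqrt n\,(G_n/n-L)\Longrightarrow\min_{\theta\in\Tm}\W(g_\theta),\qquad L_{\hat\theta_n}-L=o_P(n^{-1/2}).
\]
If $\theta\mapsto g_\theta$ is injective on $\Tm$, then $\hat\theta_n\Rightarrow\argmin_{\Tm}\W(g_\theta)$.
\end{prop}

\section{Related work}

The framework of \cite{MN} has been applied to signal plus noise models \cite{MN2} and to Gibbs posteriors \cite{MMN}. Formula \eqref{eq:first} also belongs to the ergodic optimization of random dynamical systems. See Cao \cite{Cao}, and the recent paper of Cheng, Li, Tang and Zhang \cite{CLTZ}, who prove generic uniqueness of the optimizer. These are first-order results. O'Connor, McGoff and Nobel \cite{OMN} give error bounds for a different problem, estimation of the optimal joining cost between two finite-alphabet processes. Some hypothesis on the data is needed for any rate, since ergodic averages can converge arbitrarily slowly \cite{Kre}.

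The distributional results known to us restrict the model. Shapiro \cite{Sha} treats regular parametric families without dynamics. Merlet \cite{Mer} proves central limit theorems for random max-plus products, which correspond to finite-state models, under a loss of memory condition. Ishitani \cite{Ish} proves one for weakly dependent subadditive processes whose means converge quickly. His theorem is the closest precedent for Theorem \ref{thm:bias}(c). We know of no earlier distributional result for general reference systems, or one that describes the limit through the optimal joinings.

Several ideas come from elsewhere. The independence in Theorem \ref{thm:main} is obtained by the invariance argument behind H\'ajek's convolution theorem \cite{Haj}, applied here to the whole risk landscape. Tracking the response of a subsequential limit to changes in the noise recalls the construction of Aizenman and Wehr \cite{AW}. Linearizing an optimal value about its mean by a variance inequality is the method of del Barrio and Loubes \cite{dBL} in optimal transport; see also Chatterjee \cite{Cha}. The proof of Theorem \ref{thm:bias} uses the sequential coupling of Talagrand \cite{Tal}. Condition (S) is a smooth version of the dependence measure of Wu \cite{Wu}. When $\cX$ is a point, $g_\lambda$ is the usual martingale approximation of an ergodic sum.

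\subsection{Organization of the proofs}
Section \ref{sec:background} collects the tools. Theorem \ref{thm:var} is proved first, in Section \ref{sec:variance}, because it supplies tightness. Section \ref{sec:formula} proves Theorems \ref{thm:main} and \ref{thm:est}, Section \ref{sec:bias} proves Theorem \ref{thm:bias}, and Section \ref{sec:chaos} proves Proposition \ref{prop:chaos}.

\section{Definitions and background}\label{sec:background}

\subsection{Empirical joinings}
A Borel function of $(x,y)$ that is lower semicontinuous in $x$ has a Borel minimum over $\cX$, attained by a Borel selector \cite[Corollary 1]{BP}. We use this without comment.

Compactify $\cY$ to $\bar\cY$ by taking a metrizable compactification of $\cZ$ and the one-point compactification of each factor $\R^d$. Let $\cQ$ be the compact metrizable space of probability measures on $\cX\times\bar\cY$, and $\cQ_\nu$ the closed subset with second marginal $\nu$. Call a Borel function $q(x,y)$ \emph{admissible} if it is continuous in $x$ and $\|q\|_*=\E\sup_x|q(x,\cdot)|$ is finite. For example, $s\cdot v$ and $|s-v|^2$ are admissible when $v\in L^2(\nu;\R^d)$.

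Let $\lambda\in\cJ$ have disintegration $(\lambda_y)$ over $\nu$. Since $T$ is invertible and $\lambda$ is invariant, every $q\in L^1(\lambda)$ satisfies
\begin{equation}\label{eq:disint}
\int q(S^kx,T^ky)\,\lambda_y(dx)=\bar q(T^ky)\quad\text{a.s.},\qquad\text{where }\bar q=\E_\lambda[q\mid y].
\end{equation}
The next lemma is the compactness argument of \cite{MN}, in the form we need.

\begin{lemma}\label{lem:emp}
Let $q$ be admissible.
\begin{enumerate}
\item[(a)] On $\cQ_\nu$, the integral of $q$ is continuous and the integral of $\ell$ is lower semicontinuous. The sets $\cJ$ and $\Jm$ are non-empty, compact and convex.
\item[(b)] For almost every $y$ the following holds. If $x_n\in\cX$ and $\Lambda_n(x_n,y)\to\lambda$ along a subsequence, then $\lambda\in\cJ$, and along that subsequence
\[
\int q\,d\Lambda_n(x_n,y)\to\int q\,d\lambda,\qquad\liminf\frac{\ell_n(x_n,y)}n\ge\int\ell\,d\lambda .
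\]
\item[(c)] The convergence \eqref{eq:first} holds almost surely and in $L^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $C(\cX\times\bar\cY)$ is dense among the admissible functions for $\|\cdot\|_*$, and $|\int q\,d\lambda|\le\|q\|_*$ on $\cQ_\nu$. This gives continuity. The loss is the increasing limit of the admissible functions $\min_{x'}\{\ell(x',y)+j\dist(x,x')\}$, which gives semicontinuity. The set $\cJ$ contains product joinings. It is the subset of $\cQ_\nu$ that annihilates the admissible functions $f\circ(S\times T)-f$, with $f$ in a countable dense subset of $C(\cX\times\bar\cY)$. Part (a) follows.

In (b), the ergodic theorem gives $\lambda\in\cQ_\nu$. Applied to $\sup_x|q-f|$, it also gives the convergence of the integrals of $q$. We may use this conclusion simultaneously for the two countable families of admissible functions in the previous paragraph, which yields the other assertions.

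Part (b) gives $\liminf G_n/n\ge L$. For an optimal joining, \eqref{eq:disint} gives $G_n\le\sum_{k<n}\bar\ell\circ T^k$, and hence the reverse inequality. The envelope of $\ell$ makes $G_n/n$ uniformly integrable.
\end{proof}

\subsection{Gaussian calculus in one coordinate}
For $v\in L^2(\nu;\R^d)$ let $Iv\in\cH^1$ be the function whose gradient $\nabla_0Iv$ is the orthogonal projection of $v$ onto $\nabla_0\cH^1$. Then $I$ is a linear contraction into $\cH$, and $g_\lambda=I\psi_\lambda$. With $I^*$ the adjoint,
\begin{equation}\label{eq:adj}
\langle g_\lambda,g\rangle=\int s\cdot I^*g\,d\lambda\qquad(g\in\cH),
\end{equation}
which is continuous in $\lambda\in\cJ$.

An \emph{elementary function} is a finite sum of terms
\[
f_1(z)\,f_2(w_{-m},\dots,w_{-1})\Bigl(f_3(w_0)-\int f_3\,d\gamma\Bigr),
\]
with $f_1$ bounded and Borel and $f_2,f_3\in C_c^\infty$. These functions are dense in $\cH$, and dense in $\cH^1$ for the norm $\|\nabla_0g\|$. An \emph{elementary field} is a finite sum of terms $f(y)e(w_0)$, with $f$ bounded and $\cF_{-1}$-measurable and $e\in C_c^\infty(\R^d;\R^d)$. For such a field $v$ put $\delta v=w_0\cdot v-\operatorname{div}_0v\in\cH$. Integration by parts gives
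\begin{equation}\label{eq:ibp}
\langle g,\delta v\rangle=\langle\nabla_0g,v\rangle\quad(g\in\cH^1),\qquad\|\delta v\|^2=\E\bigl[|v|^2+\operatorname{tr}\bigl((\nabla_0v)^2\bigr)\bigr].
\end{equation}

\begin{lemma}\label{lem:I}
\begin{enumerate}
\item[(a)] If $f\in L^1(\nu)$ is locally Lipschitz in $w_0$ and $\nabla_0f\in L^2(\nu)$, then $\E[f\mid\cF_0]-\E[f\mid\cF_{-1}]=I\nabla_0f$.
\item[(b)] For each $g\in\cH$ there are elementary fields $v_j$ with $v_j\to I^*g$ and $\delta v_j\to g$ in $L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the left side lies in $\cH^1$ and has gradient $\E[\nabla_0f\mid\cF_0]$, by Fubini's theorem and the Poincar\'e inequality. The difference between this gradient and $\nabla_0f$ is orthogonal to $\nabla_0\cH^1$.

For (b), first let $g$ be a bounded $\cF_{-1}$-measurable function times a Hermite polynomial of degree $m\ge1$ in $w_0$. Then $\delta\nabla_0g=mg$, and
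\[
m\langle Iv,g\rangle=\langle\nabla_0Iv,\nabla_0g\rangle=\langle v,\nabla_0g\rangle\quad\text{for all }v.
\]
So $I^*g=\nabla_0g/m$, and smooth cutoffs of this field in $w_0$ give the $v_j$. The set of $g$ for which (b) holds is a closed subspace, so it is all of $\cH$.
\end{proof}

\subsection{A linearization lemma}
A displacement of the noise of bounded Euclidean length acts linearly on the losses of all trajectories at once.

\begin{lemma}\label{lem:lin}
For each $r>0$ there are functions $\epsilon_{n,r}(y)$, tending to zero in $L^2(\nu)$ as $n\to\infty$, such that almost surely, for all $x\in\cX$ and all $u\in B_r$ supported in $\{0,\dots,n-1\}$,
\[
\Bigl|\ell_n(x,y+u)-\ell_n(x,y)-\sum_{k=0}^{n-1}s(S^kx,T^ky)\cdot u_k\Bigr|\le\sqrt n\,\epsilon_{n,r}(y).
\]
\end{lemma}

\begin{proof}
For $0\le k<n$ we have
\begin{equation}\label{eq:grad}
\nabla_k\ell_n(x,y)=\sum_{j=0}^{n-k-1}(\nabla_{-j}\ell)(S^{k+j}x,T^{k+j}y).
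\end{equation}
Let $U_m=\{u\in B_r:|u_i|\le1/m\text{ for }|i|\le m\}$, and define $t_m=\sum_{j\ge m}d_{j,0}\circ T^j$ and
\[
\zeta_m(y)=\sum_{j\ge0}\ \sup_{x\in\cX,\,u\in U_m}\bigl|\nabla_{-j}\ell(x,T^j(y+u))-\nabla_{-j}\ell(x,T^jy)\bigr| .
\]
The sets $U_m$ form a neighborhood base at $0$ in $B_r$. By (S) and compactness of $\cX$, each term of $\zeta_m$ tends to zero as $m\to\infty$. The $j$th term is at most $2d_{j,r}\circ T^j$, so $\|\zeta_m\|\to0$. Also $\|t_m\|\to0$.

Fix $u\in B_r$. If $\tau^ku\in U_m$, then
\[
|\nabla_k\ell_n(x,y+u)-s(S^kx,T^ky)|\le(\zeta_m+t_{n-k})(T^ky).
\]
There are at most $N_m=(2m+1)m^2r^2$ other indices $k$, and for these the left side is at most $2s_r^*(T^ky)$. By the mean value theorem and the Cauchy--Schwarz inequality we may take
\[
\epsilon_{n,r}^2=\frac{r^2}n\,\inf_m\Bigl\{\sum_{k=0}^{n-1}(\zeta_m+t_{n-k})^2\circ T^k+4N_m\max_{0\le k<n}(s_r^*)^2\circ T^k\Bigr\}.
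\]
The maximum has expectation $o(n)$, because $(s_r^*)^2$ is integrable. Hence $\limsup_n\|\epsilon_{n,r}\|\le r\|\zeta_m\|$ for every $m$.
\end{proof}

\subsection{The space of landscapes}
Let $\cA$ be the set of lower semicontinuous functions $a:\cQ\to(-\infty,\infty]$ that are not identically infinite. Give it the topology generated by the maps $a\mapsto\min(a+h)$, $h\in C(\cQ)$. A countable dense set of $h$ suffices, and $(a,h)\mapsto a+h$ is continuous. Taking for $h$ large multiples of $\dist(\cdot,\lambda)$ shows that
\[
a(\lambda)=\sup_h\{\min(a+h)-h(\lambda)\}.
\]
Thus $\cA$ is separable and metrizable, and $(a,\lambda)\mapsto a(\lambda)$ is lower semicontinuous.

Each set $\{a:|\min a|\le M\}$ is compact. Indeed, any sequence of epigraphs in $\cQ\times[-M,\infty]$ has a subsequence converging in the Hausdorff metric. The limit is an epigraph, and the minima of $t+h(\lambda)$ over these sets converge.

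\section{The variance of the risk}\label{sec:variance}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let $x_n^*(y)$ be a Borel exact minimizer. By (S), $G_n$ is locally Lipschitz in each $w_k$. The function $\ell_n(x_n^*(y),\cdot)-G_n$ is nonnegative and vanishes at $y$, so $\nabla_kG_n(y)=(\nabla_k\ell_n)(x_n^*(y),y)$ wherever the left side exists.

Put $\alpha_j=\|d_{j,0}\|$. For $k<0$ we have $\|\nabla_kG_n\|\le\sum_{i=0}^{n-1}\alpha_{i-k}$. For $0\le k<n$, \eqref{eq:grad} gives $\|\nabla_kG_n-s(S^kx_n^*,T^k\cdot)\|\le\sum_{j\ge n-k}\alpha_j$. It follows that
\begin{equation}\label{eq:edges}
\sum_{k<0}\|\nabla_kG_n\|^2+\sum_{k=0}^{n-1}\|\nabla_kG_n-s(S^kx_n^*,T^k\cdot)\|^2=o(n),
\end{equation}
since each of the two sums is at most $(\sum_j\alpha_j)\sum_{i=1}^n\sum_{j\ge i}\alpha_j$.

Let $v_{n,k}=(\nabla_kG_n)\circ T^{-k}$. By Lemma \ref{lem:I}(a), reverse martingale convergence and the zero-one law,
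\[
G_n-\E[G_n\mid z]=\sum_{k=-\infty}^{n-1}(Iv_{n,k})\circ T^k ,
\]
and the terms are martingale differences for $(\cF_k)$. Let $\bar\lambda_n=\E\,\Lambda_n(x_n^*,y)\in\cQ_\nu$. Using orthogonality, the contraction property of $I$, and \eqref{eq:edges}, we obtain for $v\in L^2(\nu;\R^d)$ and $g\in\cH$
\begin{align*}
\|F_n-\W_n(Iv)\|^2&\le\frac1n\sum_{k=0}^{n-1}\|v_{n,k}-v\|^2+o(1)=\int|s-v|^2\,d\bar\lambda_n+o(1),\\
\langle F_n,\W_n(g)\rangle&=\frac1n\sum_{k=0}^{n-1}\langle v_{n,k},I^*g\rangle=\int s\cdot I^*g\,d\bar\lambda_n+o(1).
\end{align*}

By Lemma \ref{lem:emp}, $\Lambda_n(x_n^*,y)$ approaches the compact convex set $\Jm$ almost surely. So every subsequence has a further subsequence along which $\bar\lambda_n\to\lambda\in\Jm$. Take $v=\psi_\lambda$ and $g=g_\lambda$. Along this subsequence, Lemma \ref{lem:emp}(a) and \eqref{eq:adj} give
\begin{gather*}
\|F_n\|^2=\|g_\lambda\|^2+\|F_n-\W_n(g_\lambda)\|^2+o(1),\\
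\limsup\|F_n-\W_n(g_\lambda)\|^2\le\int|s-\psi_\lambda|^2\,d\lambda .
\end{gather*}
This proves \eqref{eq:var}.

Suppose finally that $s=\psi_\lambda$ almost surely under each optimal $\lambda$. Applying this to the average of two optimal joinings shows that $\psi_\lambda$, and hence $g_\lambda$, does not depend on $\lambda$. The last display then gives $\|F_n-\W_n(g_\lambda)\|\to0$.
\end{proof}

\section{The variational formula}\label{sec:formula}

We record the loss of each trajectory as a function of its empirical joining, and pass to a limit. We then find how this limit responds to a small stationary displacement of the noise.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:var} gives tightness for $\kappa_n=\E[G_n\mid z]$. Define
\[
a_n^y(\lambda)=\inf\Bigl\{\frac{\ell_n(x,y)-\kappa_n(z)}{\sqrt n}:\Lambda_n(x,y)=\lambda\Bigr\},\qquad\inf\emptyset=\infty .
\]
Since $\Lambda_n$ is continuous in $x$, this is a random element of $\cA$, and $\min a_n=X_n$. Hence $(a_n)$ is tight. The space $\cH$ is separable and the $\W_n$ are linear isometries, so we may pass to a subsequence along which $(a_n,\W_n)\Rightarrow(a,\W)$.

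\medskip
\emph{Step 1: $a$ is infinite outside $\Jm$.} Fix $\eta,M>0$. Choose a continuous $h:\cQ\to[0,M]$ equal to $M$ within distance $\eta$ of $\Jm$, and to $0$ at distance $2\eta$ or more. By Lemma \ref{lem:emp}, almost surely
\[
\liminf_n\ \inf\{\ell_n(x,y)/n:\dist(\Lambda_n(x,y),\Jm)\ge\eta\}>L=\lim_nG_n/n .
\]
So $\min(a_n+h)=\min a_n+M$ for large $n$, and therefore $\min(a+h)=\min a+M$ almost surely. Thus $a\ge\min a+M$ where $h=0$. Let $M\to\infty$ and $\eta\to0$.

\medskip
\emph{Step 2: a change of variables.} Let $v$ be an elementary field. Put $u_k=n^{-1/2}v(T^ky)$ for $0\le k<n$ and $u_k=0$ otherwise, and let $y'=y+u$. The vector $u_k$ is $\cF_k$-measurable. For large $n$, the map $w_k\mapsto w_k+u_k$ is a diffeomorphism with positive Jacobian for all values of the earlier variables. Changing variables in the order $k=n-1,\dots,0$ gives, for bounded Borel $f$,
\begin{equation}\label{eq:cov}
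\E[f(y')J_n]=\E f,\qquad J_n=\prod_{k=0}^{n-1}e^{-w_k\cdot u_k-|u_k|^2/2}\det(1+\nabla_ku_k).
\end{equation}
Expand the logarithm of the determinant to second order. By \eqref{eq:ibp} and the ergodic theorem,
\[
\log J_n=-\W_n(\delta v)-\tfrac12\|\delta v\|^2+o_P(1).
\]
Both $J_n$ and its limit in law have mean one, so $(J_n)$ is uniformly integrable.

\medskip
\emph{Step 3: the effect of the displacement.} Let $p_v\in C(\cQ)$ extend the function $\lambda\mapsto\int s\cdot v\,d\lambda=\langle\psi_\lambda,v\rangle$ from $\cJ$. We have $|u|\le\sup|v|$. By Lemma \ref{lem:lin}, and then by Lemma \ref{lem:emp}(b) and compactness of $\cQ$,
\[
\frac{\ell_n(x,y')-\ell_n(x,y)}{\sqrt n}=\int s\cdot v\,d\Lambda_n(x,y)+o_P(1)=p_v(\Lambda_n(x,y))+o_P(1),
\]
uniformly in $x$. Each coordinate of $w$ moves by $O(n^{-1/2})$, so the distance between $\Lambda_n(x,y')$ and $\Lambda_n(x,y)$ tends to zero uniformly. The signal does not move. Therefore
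\begin{equation}\label{eq:shifta}
\min(a_n^{y'}+h)=\min(a_n^y+p_v+h)+o_P(1)\qquad(h\in C(\cQ)).
\end{equation}

For an elementary function $f$, Taylor's formula and the ergodic theorem give
\begin{equation}\label{eq:shiftW}
\W_n(f)(y')-\W_n(f)(y)\longrightarrow\sum_{j\ge0}\langle\nabla_{-j}f,v\circ T^{-j}\rangle=\langle f,\delta v\rangle .
\end{equation}
The sum is finite. Its terms with $j\ge1$ vanish, because $\E[\nabla_{-j}f\mid\cF_{-1}]=0$ and $v\circ T^{-j}$ is $\cF_{-1}$-measurable.

\medskip
\emph{Step 4: independence.} Let $\Psi$ be bounded and continuous on $\cA\times\R^m$, and let $\mathbf f=(f_1,\dots,f_m)$ be elementary functions. Apply \eqref{eq:cov} to $\Psi(a_n,\W_n(\mathbf f))$, and pass to the limit using \eqref{eq:shifta} and \eqref{eq:shiftW}. This gives
\[
\E\Bigl[\Psi\bigl(a+p_v,\ \W(\mathbf f)+\langle\mathbf f,\delta v\rangle\bigr)\,e^{-\W(\delta v)-\|\delta v\|^2/2}\Bigr]=\E\,\Psi(a,\W(\mathbf f)).
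\]
By density the identity holds for all $f_i\in\cH$. Given $g\in\cH$, take the fields $v_j$ of Lemma \ref{lem:I}(b). Since $\|\psi_\lambda\|\le\|s_0^*\|$, we have $p_{v_j}(\lambda)\to\langle g_\lambda,g\rangle$ uniformly on $\cJ$. By Step 1 the values outside $\cJ$ do not matter. Hence
\begin{equation}\label{eq:CM}
\E\Bigl[\Psi\bigl(a+\langle g_\bullet,g\rangle,\ \W(\mathbf f)+\langle\mathbf f,g\rangle\bigr)\,e^{-\W(g)-\|g\|^2/2}\Bigr]=\E\,\Psi(a,\W(\mathbf f)),
\end{equation}
where $\langle g_\bullet,g\rangle$ denotes the function $\lambda\mapsto\langle g_\lambda,g\rangle$, extended continuously to $\cQ$.

Now let $\mathbf f$ be an orthonormal basis of $H$. Then $c_H=a-\sum_i\W(f_i)\langle g_\bullet,f_i\rangle$ is a continuous function of $(a,\W(\mathbf f))$. For $g\in H$ it is unchanged by the translation in \eqref{eq:CM}. So for bounded continuous $\Psi$ on $\cA$,
\[
\E\bigl[\Psi(c_H)e^{-\W(g)}\bigr]=\E\Psi(c_H)\ \E e^{-\W(g)}\qquad(g\in H).
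\]
Uniqueness of Laplace transforms proves (a).

For (b), let $H_m$ be increasing finite-dimensional subspaces with dense union. The continuous version of $\W(g_\lambda)$ is a Gaussian element of $C(\Jm)$, and is integrable by Fernique's theorem. Its conditional expectation given $(\W(g))_{g\in H_m}$ is $\W(\pi_{H_m}g_\lambda)$. By martingale convergence in $C(\Jm)$, $c_{H_m}\to c$ almost surely. For $m\ge k$, $c_{H_m}$ is independent of $(\W(g))_{g\in H_k}$. The same is then true of $c$ for every $k$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
The spaces $\cQ$ and $\Theta$ are compact, so $(\hat\lambda_n,\hat\theta_n)$ can be included in the convergence. The nonnegative lower semicontinuous function $(a,\lambda)\mapsto a(\lambda)-\min a$ tends to zero in probability along $(a_n,\hat\lambda_n)$. It therefore vanishes at $(a,\hat\lambda)$, and $\hat\lambda\in\Jm$ by Step 1. The image of $\hat\lambda_n$ under $(x,y)\mapsto\varphi(x)$ is the point mass at $\hat\theta_n$. This relation is closed, so $\hat\lambda\in\cJ_{\hat\theta}$.

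Let $f_1,\dots,f_m$ be an orthonormal basis of a subspace $H$. The function
\[
t\longmapsto\min_\lambda\Bigl\{c_H(\lambda)+\sum_it_i\langle g_\lambda,f_i\rangle\Bigr\}
\]
is finite and concave on $\R^m$, so it is differentiable almost everywhere. By independence it is almost surely differentiable at $t=\W(\mathbf f)$. Each minimizer $\lambda$ of $a$ supplies the supergradient $\langle g_\lambda,\mathbf f\rangle$ at that point. Thus all minimizers have the same projection $\pi_Hg_\lambda$. Letting $H$ run through an increasing sequence with dense union shows that they have the same $g_\lambda$. The last assertion of the theorem follows, since each $\cJ_\theta$ is compact.
\end{proof}

\section{The bias}\label{sec:bias}

We use the following coupling. Let $A\subset(\R^d)^n$ have Gaussian measure at least $p>0$. Then there is a map $u=(u_0,\dots,u_{n-1})$ such that
\begin{enumerate}
\item[(i)] $w+u(w)$ has law $\gamma^n(\cdot\mid A)$ when $w$ has law $\gamma^n$;
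\item[(ii)] $u_k$ depends only on $w_0,\dots,w_k$, and as a function of $w_k$ it is a gradient;
\item[(iii)] $\int|u|^2\,d\gamma^n\le2\log(1/p)$.
\end{enumerate}
To construct it, proceed in the order $k=0,\dots,n-1$. Transport $\gamma$ optimally, for quadratic cost, to the conditional law of the $k$th coordinate of $\gamma^n(\cdot\mid A)$ given the coordinates already built. By Brenier's theorem the optimal map is the gradient of a convex function, which gives (ii). By Talagrand's inequality \cite{Tal} its cost is at most twice the relative entropy with respect to $\gamma$, and the chain rule for entropy gives (iii). The maps can be chosen measurably in all parameters \cite[Corollary 5.22]{Vil}.

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Fix $\lambda\in\Jm$, and put
\[
K_n=F_n-\W_n(g_\lambda),\qquad\beta_n(z)=\frac1{\sqrt n}\Bigl(\sum_{k=0}^{n-1}m_\lambda(R^kz)-\E[G_n\mid z]\Bigr).
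\]
Then \eqref{eq:onesided} says that $\E(K_n-\beta_n)^+\to0$. We have $\beta_n\ge0$ by \eqref{eq:disint}, and $K_n$ is bounded in $L^2$. So it suffices to prove convergence in probability.

Let $\tilde K_n=\E[K_n\mid z,w_0,\dots,w_{n-1}]$. Then $\|K_n-\tilde K_n\|\to0$. For the term $F_n$ this follows from \eqref{eq:edges} and the Poincar\'e inequality in the variables $w_k$, $k<0$. For the term $\W_n(g_\lambda)$ it follows by approximating $g_\lambda$ with elementary functions.

Suppose that for some $\eta,p>0$ the event $A_n=\{\tilde K_n>\beta_n+\eta\}$ has probability at least $2p$ along a subsequence. The set $Z_n=\{z:\nu(A_n\mid z)\ge p\}$ has measure at least $p$. Let $\E_n$ denote expectation given $z\in Z_n$. For $z\in Z_n$ apply the coupling to the section of $A_n$, and put $y'=y+u$. Under the conditioning, the laws of $y$ and $y'$ are both at most $p^{-2}\nu$, and $\E_n|u|^2\le C:=2\log(1/p)$. Since $y'\in A_n$,
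\begin{equation}\label{eq:contra}
\E_n[K_n(y')-\beta_n]\ge\eta-o(1).
\end{equation}
We contradict this by comparing both parts of $K_n(y')$ with
\[
\Xi_n=\frac1{\sqrt n}\,\E_n\sum_{k=0}^{n-1}\psi_\lambda(T^ky)\cdot u_k=\frac1{\sqrt n}\,\E_n\sum_{k=0}^{n-1}\nabla_0g_\lambda(T^ky)\cdot u_k .
\]
The two expressions agree because $(1_{Z_n}u_k)\circ T^{-k}\in\nabla_0\cH^1$ by (ii), and $\psi_\lambda-\nabla_0g_\lambda$ is orthogonal to that space.

\medskip
\emph{The risk.} Fix $r$ and let $\bar u=u\,1_{\{|u|\le r\}}$. Integrate the inequality $G_n(y+\bar u)\le\ell_n(x,y+\bar u)$ against $\lambda_y(dx)$. Lemma \ref{lem:lin} and \eqref{eq:disint} give
\[
G_n(y+\bar u)\le\sum_{k=0}^{n-1}\bar\ell(T^ky)+\sum_{k=0}^{n-1}\psi_\lambda(T^ky)\cdot\bar u_k+\sqrt n\,\epsilon_{n,r}(y).
\]
The first sum has conditional mean $\sum_km_\lambda(R^kz)$ given $z$.

We now remove the truncation. The event $|u|>r$ has probability at most $C/r^2$, and on it $y+\bar u=y$. So
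\[
\E_n|F_n(y')-F_n(y+\bar u)|\le2p^{-1}\|F_n\|\sqrt C/r .
\]
The function $V_n=(n^{-1}\sum_{k<n}|\psi_\lambda|^2\circ T^k)^{1/2}$ tends to $\|\psi_\lambda\|$ in $L^2$. Replacing $u$ by $\bar u$ in the first expression for $\Xi_n$ therefore changes it by at most
\[
\E_n\bigl[V_n|u|1_{\{|u|>r\}}\bigr]\le\|\psi_\lambda\|\,C/r+o(1).
\]
Letting $n$ and then $r$ tend to infinity, we obtain
\begin{equation}\label{eq:riskpart}
\E_n[F_n(y')-\beta_n]\le\Xi_n+o(1).
\end{equation}

\medskip
\emph{The martingale.} Let $g$ be an elementary function of $z,w_{-m},\dots,w_0$. Let $y^{(k)}$ be obtained from $y$ by adding only the $u_i$ with $i<k$. These do not depend on $w_k$, and $g$ has mean zero in $w_0$ for all values of its other variables. So $\E_ng(T^ky^{(k)})=0$. Moreover
\[
\bigl|g(T^ky')-g(T^ky^{(k)})-\nabla_0g(T^ky)\cdot u_k\bigr|\le C_g|u_k|\sum_{i=k-m}^k|u_i| ,
\]
and the sum over $k$ of the right side is $O(|u|^2)$. Thus
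\[
\E_n\W_n(g)(y')=\frac1{\sqrt n}\,\E_n\sum_{k=0}^{n-1}\nabla_0g(T^ky)\cdot u_k+O(n^{-1/2}).
\]
Replacing $g$ by $g_\lambda$ changes each expectation by $O(\|\nabla_0(g-g_\lambda)\|)$, uniformly in $n$. By density, $\E_n\W_n(g_\lambda)(y')=\Xi_n+o(1)$. Together with \eqref{eq:riskpart} this contradicts \eqref{eq:contra}, and \eqref{eq:onesided} is proved.

\medskip
Now suppose there is no signal, so that $m_\lambda=L$. Let $X_n=\sqrt n\,(G_n/n-L)=F_n-b_n$. Choose $\lambda_1,\lambda_2,\ldots\in\Jm$ with dense influence functions, and let $Y_{n,m}=\min_{i\le m}\W_n(g_{\lambda_i})$. As $n\to\infty$, $Y_{n,m}$ converges in law and is bounded in $L^2$. So $\E Y_{n,m}\to-\omega_m$, where $\omega_m\uparrow\omega$. By \eqref{eq:onesided}, $\E(X_n-Y_{n,m})^+\to0$, and hence
\begin{equation}\label{eq:L1}
\E|X_n-Y_{n,m}|=b_n-\omega_m+o(1).
\end{equation}
This gives $\liminf b_n\ge\omega$, and then (a), since $F_n$ is tight.

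If $b_n\to\omega<\infty$, letting $n$ and then $m$ tend to infinity in \eqref{eq:L1} gives the convergence in (b). Conversely, if that convergence holds, then $b_n$ is bounded. So $X_n$ is bounded in $L^2$, and $b_n=-\E X_n\to\omega$.

For (c), \eqref{eq:onesided} and $\E X_n\to0$ give $X_n-\W_n(g_\lambda)\to0$ in $L^1$ for every optimal $\lambda$. Then $\W_n(g_\lambda-g_{\lambda'})\to0$ in probability, which forces $g_\lambda=g_{\lambda'}$.
\end{proof}

\section{Chaotic families}\label{sec:chaos}

\begin{proof}[Proof of Proposition \ref{prop:chaos}]
Call $G^\theta_{m+n}-G^\theta_m-G^\theta_n\circ T^m$ a \emph{defect}. It is nonnegative. Since $\Sigma$ is mixing, there is an $M$ such that a minimizer for the first block can be joined to a minimizer for the second by changing only its symbols from position $m-M$ onward. So the defect is at most $C\sum_{k<m}2^{-\beta(m-k)}\chi(w_k)$. This bound is free of $\theta$ and has bounded $L^2$ norm.

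It follows that $0\le nL_\theta-\E G_n^\theta\le C$. Theorem \ref{thm:bias}(c), applied to $\{\theta\}\times\Sigma$, now defines $g_\theta$ and shows that
\[
U_n(\theta):=(G_n^\theta-nL_\theta)/\sqrt n=\W_n(g_\theta)+o_P(1)\quad\text{for each }\theta .
\]

We show that $U_n$ is tight in $C(\Theta)$. Cut $\{0,\dots,n-1\}$ into consecutive blocks of length $2^j$ and one shorter final block. Let $V_j^\theta$ be the sum of the minimal losses on these blocks, so that $V_j^\theta=G_n^\theta$ when $2^j>n$. The difference $V_{j+1}^\theta-V_j^\theta$ is a sum of $\lfloor n/2^{j+1}\rfloor$ independent, identically distributed defects and at most one other defect. These defects are $\beta$-H\"older in $\theta$, with a constant of $L^2$ norm at most $C2^j$. Their $L^2$ bracketing numbers at scale $\eta\le1$ are therefore at most $(C2^j/\eta)^{p/\beta}$.

The expected supremum of a centered empirical process is at most a constant times its bracketing entropy integral, taken up to the norm of an envelope \cite[Corollary 19.35]{vdV}. With a tilde denoting subtraction of the mean, this gives
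\[
\E\sup_\theta|\tilde V_{j+1}^\theta-\tilde V_j^\theta|\le C\sqrt{n(j+1)2^{-j}}+C .
\]
Summing over $j_0\le j\le\log_2n$, we find
\[
\lim_{j_0\to\infty}\limsup_n\ \E\sup_\theta\bigl|U_n(\theta)-n^{-1/2}\tilde V_{j_0}^\theta\bigr|=0 .
\]
For fixed $j_0$, $n^{-1/2}\tilde V_{j_0}$ is, apart from a negligible final block, an empirical process over a H\"older class with finite bracketing integral. It is tight in $C(\Theta)$ by \cite[Theorem 19.5]{vdV}. So $U_n\Rightarrow(\W(g_\theta))_{\theta\in\Theta}$ in $C(\Theta)$.

The function $L_\theta$ is continuous, and $\hat\theta_n$ minimizes $\sqrt n\,(L_\theta-L)+U_n(\theta)$ up to $o_P(1)$. Hence $\hat\theta_n$ approaches $\Tm$ in probability. If $\theta_n'$ is a nearest point of $\Tm$, then
\[
0\le\sqrt n\,(L_{\hat\theta_n}-L)\le U_n(\theta_n')-U_n(\hat\theta_n)+o_P(1)=o_P(1).
\]
It follows that $\sqrt n\,(G_n/n-L)$, $U_n(\theta_n')$ and $\min_{\Tm}U_n$ differ by $o_P(1)$. This proves the two displayed claims. A continuous Gaussian process on a compact metric space whose increments have positive variance has an almost surely unique minimizer \cite[Lemma 2.6]{KP}, and the last claim follows.
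\end{proof}

\appendix

\section{Sharpness}\label{sec:sharp}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) Let $(c_m)_{m\ge1}$ be dense in $C(K)$. Choose $0=n_0<n_1<\cdots$ increasing so fast that
\[
\sum_{m\ge2}\frac{\|c_m\|_\infty}{\sqrt{n_{m-1}}}<\infty,\qquad\max_{i\le m}\|c_i\|_\infty\sqrt{\frac{n_{m-1}}{n_m}}\to0 .
\]
Put $e_k=(\sqrt{k+1}-\sqrt k)\,c_m$ for $n_{m-1}\le k<n_m$. The first condition gives $e_k\to0$ and $\sum_k\|e_{k+1}-e_k\|_\infty<\infty$. Therefore the functions
\[
f_k=e_k-\eta_k-\sum_{i\ge k}\|e_{i+1}-e_i\|_\infty
\]
increase uniformly to $f_\infty=0$, and $f_k\le-\eta_k$. Define
\[
\cX=K\times\{0,1,\dots,\infty\},\qquad S(\theta,k)=(\theta,k+1),\qquad\ell=\theta\cdot w_0+f_k(\theta).
\]
The joinings are the products of $\nu$ with measures $\mu$ on $K\times\{\infty\}$. All are optimal, $L=0$, the score is $\theta$, and $g_\lambda=w_0\cdot\int\theta\,d\mu$. The best starting index is $k=0$, so
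\[
G_n=\min_{\theta\in K}\sum_{k=0}^{n-1}\bigl(\theta\cdot w_k+f_k(\theta)\bigr),\qquad\E G_n\le-n\eta_n .
\]
By the second growth condition, for $n=n_m$ and suitable constants $\kappa_n$,
\[
(G_n-\kappa_n)/\sqrt n=\min_{\theta\in K}\{\W_n(\theta\cdot w_0)+c_m(\theta)\}+o(1),
\]
with an error that is uniform in $w$. Every $c\in C(K)$ is a subsequential limit of $(c_m)$, which gives the stated limits.

If $K\subset[0,\infty)$ is an interval, the formulas for $s$ and $g_\lambda$ give $K=[\sigma_-,\sigma_+]$. For $c(\theta)=M|\theta-\sigma_\pm|$, the variances along the corresponding subsequence converge, and their limit tends to $\sigma_\pm^2$ as $M\to\infty$.

(b) Let $n_m=2^{m^2}$. A \emph{level $m$ sequence} in $([0,1]\times\{-1,0,1\})^{\N}$ has entries $(2^{-m},v_k)$ for $k<n_m$, where $v_k=\pm1$ and $\sum_kv_k=0$, and entries $(0,0)$ afterwards. Let $\cX$ be the closure of the set of all shifts of all such sequences. For $x_0=(t,v)$ let $\ell=1_{\{v\ne g\}}-t$.

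Take $n=n_m$ and $D=\sum_{k<n}\operatorname{sgn}w_k$. Consider a level $m$ sequence shifted $j\le n$ times. It makes at least $|D|/2-j$ errors in its first $n-j$ places and $j$ errors afterwards. So the least loss among such shifts is $|D|/2-2^{-m}n$, attained with $j=0$. Every other point of $\cX$ has loss at least $-\max(n_{m-1},2^{-m-1}n)$. Both $\sqrt n$ and $n_{m-1}$ are $o(2^{-m}n)$, so
\[
G_n=|D|/2-2^{-m}n
\]
with probability tending to one. This gives the limit $|\W(g)|/2$.

If Theorem \ref{thm:main}(a) held with $H$ spanned by $g$, then conditioning on $c_H$ would show that $|t|/2$ agrees for almost every $t$ with an infimum of affine functions of $t$. This is impossible, since such an infimum is concave.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman and J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, \emph{Comm. Math. Phys.} 130 (1990).

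\bibitem{Bil} P. Billingsley, The Lindeberg--L\'evy theorem for martingales, \emph{Proc. Amer. Math. Soc.} 12 (1961).

\bibitem{BP} L. D. Brown and R. Purves, Measurable selections of extrema, \emph{Ann. Statist.} 1 (1973).

\bibitem{Cao} Y. Cao, On growth rates of sub-additive functions for semi-flows: determined and random cases, \emph{J. Differential Equations} 231 (2006).

\bibitem{Cha} S. Chatterjee, Central limit theorem for the free energy of the random field Ising model, \emph{J. Stat. Phys.} 175 (2019).

\bibitem{CLTZ} D. Cheng, Z. Li, D. Tang and Y. Zhang, Ergodic optimization for random dynamical systems, arXiv:2612.44331.

\bibitem{dBL} E. del Barrio and J.-M. Loubes, Central limit theorems for empirical transportation cost in general dimension, \emph{Ann. Probab.} 47 (2019).

\bibitem{Haj} J. H\'ajek, A characterization of limiting distributions of regular estimates, \emph{Z. Wahrsch. Verw. Gebiete} 14 (1970).

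\bibitem{Ish} H. Ishitani, A central limit theorem for the subadditive process and its application to products of random matrices, \emph{Publ. Res. Inst. Math. Sci.} 12 (1977).

\bibitem{KP} J. Kim and D. Pollard, Cube root asymptotics, \emph{Ann. Statist.} 18 (1990).

\bibitem{Kre} U. Krengel, On the speed of convergence in the ergodic theorem, \emph{Monatsh. Math.} 86 (1978).

\bibitem{MMN} K. McGoff, S. Mukherjee and A. B. Nobel, Gibbs posterior convergence and the thermodynamic formalism, arXiv:1901.08641.

\bibitem{MN} K. McGoff and A. B. Nobel, Variational analysis of inference from dynamical systems, arXiv:1601.05033.

\bibitem{MN2} K. McGoff and A. B. Nobel, Empirical risk minimization and complexity of dynamical models, \emph{Ann. Statist.} 48 (2020); arXiv:1611.06173.

\bibitem{Mer} G. Merlet, A central limit theorem for stochastic recursive sequences of topical operators, \emph{Ann. Appl. Probab.} 17 (2007); arXiv:math/0606668.

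\bibitem{OMN} K. O'Connor, K. McGoff and A. B. Nobel, Estimation of stationary optimal transport plans, arXiv:2107.11858.

\bibitem{Sha} A. Shapiro, Asymptotic analysis of stochastic programs, \emph{Ann. Oper. Res.} 30 (1991).

\bibitem{Tal} M. Talagrand, Transportation cost for Gaussian and other product measures, \emph{Geom. Funct. Anal.} 6 (1996).

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{Vil} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Wu} W. B. Wu, Nonlinear system theory: another look at dependence, \emph{Proc. Natl. Acad. Sci. USA} 102 (2005).

\end{thebibliography}

\end{document}
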